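\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
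\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Computational Limit of Policy Learning for Confounded\\ Contextual Bandits with Missing Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline policy learning when the logged actions are confounded, an instrument is recorded, and contexts are missing not at random. The CAP algorithm of Chen, Wang, Wang and Yang substitutes a bridge function of the reward for the missing context. In a tabular model of size $N$, with coverage coefficient $B$ and a bridge bounded by $L$, its sub-optimality after $T$ samples is of order $BL\sqrt{N/T}$. We construct two-action models that satisfy all assumptions of CAP and in which $\tilde O(B^2N)$ samples certify an exactly optimal policy, however large $L$ is. Yet unless $\NP\subseteq\Ppoly$, every polynomial-time learner has worst-case sub-optimality $\Omega(\min\{1,BL\sqrt{N^{1-\gamma}/T}\})$ on these models, for every $\gamma>0$. Thus CAP can be improved by an unbounded factor statistically, while among efficient learners its dependence on $B$, $L$ and $T$ is optimal. The complexity assumption is necessary for the bound as we state it. If no bridge exists, beating a coin flip is $\NP$-hard under randomized reductions, even when the causal effect is identified and the observed distribution is given exactly.
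\end{abstract}

\section{Introduction}
In an offline contextual bandit, a learner receives a log of contexts, actions and rewards, and must return a good policy without experimenting. Such logs are rarely clean. The logged action may depend on variables that nobody recorded, and the context may be absent from a record for reasons that depend on its value.

\citet{cwwy} handle both defects with their Causal-Adjusted Pessimistic (CAP) algorithm. In their instrumental variable model, the causal mean reward $g^*$ satisfies $\E[Y-g^*(X,A)\mid Z]=0$. This equation cannot be used directly, because the context $X$ is partly missing. They therefore replace $g^*(X,A)$ by an \emph{outcome bridge} $h^*(Y,A,Z)$, a function of always recorded variables whose conditional mean given $(X,A,Z)$ is $g^*(X,A)$. The result is a linear system in $(h^*,g^*)$, to which pessimism can be applied.

The bridge has a price. When contexts with different causal effects have similar logged rewards, the bridge must amplify a small difference, so its norm $L$ is large. This norm multiplies the error bound. However, the bridge belongs to the method, and the causal model implies many restrictions that the linear system does not use. This leads to the following question:
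\begin{center}
\emph{When the data and the causal assumptions already determine the optimal policy,\\ can a learner avoid paying for the outcome bridge?}
\end{center}

The answer depends on the learner's running time. Call a model \emph{resolved} if no instrument value is too rare and every causal model with a nearby observed distribution has the same optimal policies. On resolved tabular models that satisfy the assumptions of CAP, we obtain the following sample sizes for a small sub-optimality $\varepsilon$. Here $N$ is the size of the table, $B$ is the coverage coefficient, and $\gamma>0$ is arbitrary.
\begin{center}
\begin{tabular}{lll}
\hline
Learner & Number of samples & Statement\\
\hline
CAP with a model check, unlimited time & $\tilde O(B^2N)$, even for $\varepsilon=0$ & Theorem \ref{thm:upper}(b)\\
CAP, polynomial time & $\tilde O(B^2L^2N/\varepsilon^2)$ & Theorem \ref{thm:upper}(a)\\
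Any learner, polynomial time & $\Omega(B^2L^2N^{1-\gamma}/\varepsilon^2)$ & Theorem \ref{thm:main}\\
\hline
\end{tabular}
\end{center}

We make three contributions.
\textbf{First,} we show that confounding and missingness together can encode a satisfiability problem in a one-step bandit with two actions and two logged reward values. The encoding is compatible with instrument completeness and bounded coverage, and it is stable under perturbations of constant size.
\textbf{Second,} we prove the lower bound in the table under the worst-case assumption $\NP\not\subseteq\Ppoly$. The bound holds for circuits, and in that form it is equivalent to the assumption.
\textbf{Finally,} we locate the source of the hardness. Without a bridge, learning is intractable even when the effect is identified. But if we remove the confounding, or any one of the three causes of missingness allowed by \citet{cwwy}, the effect can be computed by linear algebra without a bridge.

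\subsection{Related Works}
\paragraph{Offline policy learning.}
Pessimism gives guarantees that require coverage of the optimal policy only \citep{jin,rashid,xie}. \citet{cwwy} combine it with bridge functions for confounded and incomplete logs, and \citet{liao} extend that approach to data from several domains. These two papers prove upper bounds. The guarantee for CAP in Theorem \ref{thm:upper}(a) is essentially the tabular case of the bound of \citet[\S6]{cwwy}. We include a proof to make the dependence on $L$ explicit.

\paragraph{Causal inference.}
The use of the outcome to recover missing covariates goes back to \citet{dinggeng} and \citet{ywd}. \citet{zuo} give further identification results for conditional effects, and \citet{buecker} studies the statistical price of a weak shadow variable. Known hardness results for causal reasoning take a graph or a logical formula as input \citep{tikka,mosse}. In our problem the graph is fixed, the effect is identified, and the input is a table of observed frequencies.

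\paragraph{Computational-statistical gaps.}
\citet{dgr} showed under cryptographic assumptions that efficient learners may need extra samples. The closest result to ours is by \citet{bkst}, who obtain such trade-offs from worst-case hardness. They design concept classes whose examples reveal parts of an $\NP$ witness, and their sharp trade-offs assume exponential hardness. We share the idea that data leak a witness slowly. Our gap occurs in an existing statistical model with no hypothesis class to design, and it matches an existing algorithm under a polynomial hardness assumption. \citet{kane} reduce unique satisfiability to reinforcement learning with linear value functions, using a long horizon and exponentially many states. Our passage from worst-case to distributional hardness is the standard minimax argument \citep{ly,imp}.

\subsection{Preliminaries}
\paragraph{Notations.}
$\Rad(m)$ is the law on $\{\pm1\}$ with mean $m$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors. Numerical constants are not optimized.

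\paragraph{One-in-three systems.}
A \emph{system of size $n$} has $n$ variables and $n$ clauses. A clause is a triple $c=(c_1,c_2,c_3)$ of variables, with repetitions allowed. A \emph{solution} is a vector $\sigma\in\{\pm1\}^n$ with $\sigma_{c_1}+\sigma_{c_2}+\sigma_{c_3}=-1$ for every clause \citep{schaefer}. Let $\Phi_n$ be the set of systems of size $n$ with exactly one solution, denoted by $\sigma(\varphi)$. In such a system every variable occurs in some clause.

\subsection{Roadmap}
\S\ref{sec:problem} defines the model and \S\ref{sec:alg} the two algorithms. \S\ref{sec:hard} constructs the hard models. The main theorems are stated in \S\ref{sec:results}, and the appendices contain all proofs.

\section{Problem Formulation}\label{sec:problem}
\subsection{Observational Process}
A trial consists of an unmeasured confounder $U$, a context $X\in\cX$, an instrument $Z\in\cZ$, an action $A\in\cA$, a real reward $Y$ and an indicator $R\in\{0,1\}$. The sets $\cX,\cZ,\cA$ are finite. We call the values of $Z$ \emph{cells}.

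\begin{definition}[Model]\label{def:model}
A \emph{model} is a function $f$ and a law $P$ of $(U,X,Z,A,Y,R)$, giving positive probability to every context and every cell, such that
\begin{itemize}
\item[(i)] $Y=f(X,A)+\epsilon$, where $\epsilon$ is integrable and $\epsilon\indep A\mid(X,U)$;
\item[(ii)] $Z\indep(U,\epsilon)\mid X$;
\item[(iii)] given all other variables, $R=1$ with a probability $e(X,A,Z)$.
\end{itemize}
\end{definition}
These are the structural assumptions of the CCB-IV model of \citet[\S4.1]{cwwy}, with the instrument always recorded. The learner sees $T$ independent copies of $(Z,O)$, where $O=(\check X,A,Y)$, and $\check X=X$ if $R=1$ and $\check X=\text{None}$ otherwise. The law of $(Z,O)$ is the \emph{observed law}. A record with $R=1$ is \emph{complete}.

\subsection{Interventional Process}
The conditional average treatment effect (CATE) is $g^*(x,a)=f(x,a)+\E[\epsilon\mid X=x]$. At deployment, contexts follow a known law $\tilde p$. For a policy $\pi$ and a function $g$, put
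\[
v(g,\pi)=\sum_{x,a}\tilde p(x)\pi(a\mid x)g(x,a),\qquad \SubOpt(\pi)=\max_{\pi'}v(g^*,\pi')-v(g^*,\pi).
\]
All policies are allowed, so optimization is trivial once $g^*$ is known. The uniformly random policy is denoted by $\pi_{\rm unif}$.

\subsection{Model Classes}
\begin{assumption}[Conditions for CAP]\label{asp:cap}
For positive integers $N,B,L$:
\begin{itemize}
\item[(i)] (Tabular data). $(X,Z,A,Y)$ takes at most $N$ values, every action occurs, $|Y|\le1$, and $e\ge1/2$.
\item[(ii)] (IV completeness). If $\E[q(X,A)\mid Z]=0$, then $q(X,A)=0$ almost surely.
\item[(iii)] (Coverage). There are an optimal policy $\pi^*$ and a function $b$ with $\E[b(Z)^2]\le B^2$ and $\E[b(Z)\mathbf 1\{X=x,A=a\}]=\tilde p(x)\pi^*(a\mid x)$ for all $x,a$.
\item[(iv)] (Outcome bridge). There is $h^*$ with $\E[h^*(Y,A,Z)\mid X,A,Z]=g^*(X,A)$, and $\|h^*\|_\infty,\|g^*\|_\infty\le L$.
\end{itemize}
\end{assumption}
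Let $\cM(N,B,L)$ be the class of models, each with its $\tilde p$, that satisfy Assumption \ref{asp:cap}. The function $b$ is $b_1$ in \citet[\S6]{cwwy}, and their $b_2$ has norm at most $\sqrt2B$ because $e\ge1/2$. With tabular function classes, their realizability and compatibility errors vanish.

A learner is given the data, the sets of values of $X,Z,A,Y$, the law $\tilde p$, and $N,B,L$. In statements about computation, reward values and $\tilde p$ are rationals of at most $N$ bits, and output probabilities are written in binary.

For two models on the same $\cX,\cZ,\cA$, let
\[
{\rm dist}(P,P')=\max_{z,o}\big|P(O=o\mid Z=z)-P'(O=o\mid Z=z)\big|,\qquad \tau=10^{-6}.
\]
\begin{definition}[Resolved models]\label{def:resolved}
$\cR(N,B,L)$ is the class of $P\in\cM(N,B,L)$ such that $\min_zP(Z=z)\ge1/(B^2N)$ and every model $P'$ with ${\rm dist}(P,P')\le\tau$ has the same optimal policies as $P$.
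\end{definition}
The competitor $P'$ only has to satisfy Definition \ref{def:model}. It need not have a bridge, a complete instrument, or a positive $e$. In a resolved model, therefore, the data certify the optimal policy to anyone who accepts the structural assumptions.

\section{CAP Algorithm and a Model Check}\label{sec:alg}
\paragraph{CAP in tabular form.}
Let $\cH$ be the set of all pairs $(h,g)$ bounded by $2L$. Let $T_z$ count the records in cell $z$, and let $T_{xaz}$ count the complete records with values $(x,a,z)$. Let $S_z$ be the sum of $Y-h(Y,A,Z)$ over the former, and $S_{xaz}$ the sum of $h(Y,A,Z)-g(X,A)$ over the latter. With $\ell=N+\lceil\log_2T\rceil$, define
\begin{equation}\label{eq:ci}
Q(h,g)=\sum_{T_z>0}\frac{S_z^2}{T_z}+\sum_{T_{xaz}>0}\frac{S_{xaz}^2}{T_{xaz}},\qquad
\CI=\{(h,g)\in\cH:Q(h,g)\le64L^2\ell\}.
\end{equation}
Up to normalization, the two sums are the two minimax losses of \citet[\S5]{cwwy} with tabular test functions. CAP maximizes $\inf_{(h,g)\in\CI}v(g,\pi)$ over $\pi$, to accuracy $1/T$.

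\paragraph{CAP with a model check.}
Say that a model \emph{fits the data} if, in every cell with $T_z>0$, the conditional probability of each $o$ is within
\[
r_z=\sqrt{2\log(2T^2)/T_z}
\]
of its empirical frequency. The algorithm CAP$^+$ has two steps.
\begin{itemize}
\item[(i)] Form $\CI^+=\{(h,g)\in\CI:g\text{ is the CATE of a model that fits the data}\}$.
\item[(ii)] If some policy is optimal for every $g$ in $\CI^+$, return it. Otherwise maximize $\inf_{(h,g)\in\CI^+}v(g,\pi)$.
\end{itemize}
In both cases the output maximizes the pessimistic value. CAP$^+$ does not need to know whether the model is resolved. We place no limit on its running time.

\section{Construction and Identification of the Hard Models}\label{sec:hard}
\subsection{Construction}
The ingredients are a system $\varphi\in\Phi_n$ with solution $\sigma$, a set $J$ of $M\ge1$ target variables, an integer $B\ge20$, a reward scale $\rho\in(0,1]$, and a leak $\delta_i\in[0,\tau]$ for each variable. Unless stated otherwise, all $\delta_i$ equal one number $\delta$. Put $\lambda=200/B^2\le1/2$.

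\paragraph{Contexts and cells.}
The actions are $\pm1$. The contexts are the variables $1,\dots,n$ and two dummies $d_+,d_-$. The law $\tilde p$ is uniform on $J$. For signs $\zeta,\omega,a$ there are three kinds of cells.
\begin{center}
\begin{tabular}{lll}
\hline
Cell & Number & Law of $X$ in the cell\\
\hline
clause cell $\sC(c,\zeta)$ & $2n$ & a uniformly chosen entry of $c$\\
variable cell $\sV(i,\zeta)$ & $2n$ & $i$ or $d_\zeta$, each with probability $1/2$\\
dummy cell $\sD(\omega,a)$ & $4$ & $d_\omega$\\
\hline
\end{tabular}
\end{center}
Clause cells are labeled by the index of the clause. Each $\sV(i,\zeta)$ with $i\in J$ has probability $\lambda/(4M)$. The other clause and variable cells share probability $\lambda/2$ equally. Each dummy cell has probability $(1-\lambda)/4$.

\paragraph{Confounder and reward.}
Given $X$, and independently of $Z$, the confounder is a pair $U=(U_+,U_-)$ of independent signs:
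\begin{align*}
X=i:&\quad U_\pm\sim\Rad(\pm\tfrac13+\delta_i\sigma_i), & Y&=\rho\,(\sigma_iA+U_++U_-);\\
X=d_\omega:&\quad U_\pm\sim\Rad(\pm\tfrac13), & Y&=\rho\,U_\omega.
\end{align*}

\paragraph{Logging policy and missingness.}
In a clause or variable cell with sign $\zeta$:
\begin{itemize}
\item if $X=i$, then $A=-\sigma_iU_{-\zeta}$, and $X$ is erased with probability $1/2$ when $A=\sigma_i\zeta$;
\item if $X=d_\zeta$ and the cell is $\sV(i,\zeta)$, then $A=\sigma_iU_{-\zeta}$, and $X$ is erased with probability $1/2$ when $A=-\sigma_i\zeta$.
\end{itemize}
In $\sD(\omega,a)$ the action is $a$. There are no other erasures.

This is a model in the sense of Definition \ref{def:model}, because $\epsilon$ is a function of $(X,U)$ and the erasure probability is a function of $(X,A,Z)$. We denote it by $P_\delta$. In every clause or variable cell we have $Y=\rho U_\zeta$, so all logged rewards are $\pm\rho$. Moreover,
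\begin{equation}\label{eq:cate}
g^*(i,a)=\rho\sigma_i(a+2\delta),\qquad g^*(d_\omega,a)=\frac{\rho\omega}3,\qquad
\SubOpt(\pi)=\frac{2\rho}M\sum_{i\in J}\pi(-\sigma_i\mid i).
\end{equation}
In particular, $\SubOpt(\pi_{\rm unif})=\rho$.

\begin{lemma}[The conditions for CAP hold]\label{lem:valid}
Let $N\ge40n+8$. Then $P_\delta$ satisfies Assumption \ref{asp:cap}(i)--(iii), and every cell has probability at least $1/(B^2N)$. If $\delta>0$, it also satisfies (iv) for every $L\ge2\rho/\delta$.
\end{lemma}
The proof is in \S\ref{app:valid}.

\subsection{Identification}
With no leak, the data can be simulated without solving $\varphi$.
\begin{lemma}[Observed law without a leak]\label{lem:null}
Consider a clause or variable cell with sign $\zeta$ whose variables all have $\delta_i=0$. In this cell, $Y/\rho\sim\Rad(\zeta/3)$ is independent of $(\check X,A)$. With probability $2/3$ the record is complete, and then $X$ has the law in the table and $A$ is an independent uniform sign. Otherwise $\zeta A\sim\Rad(-1/3)$ in a clause cell, and $\zeta A\sim\Rad(0)$ in a variable cell.
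\end{lemma}
Nevertheless, every causal explanation of these data contains a solution of $\varphi$.
\begin{lemma}[Stable identification]\label{lem:rigid}
Let $P'$ be any model whose law of $O$ in each clause cell is within total variation distance $\kappa\le10^{-4}$ of that of $P_0$. Then its CATE $g'$ satisfies $g'(i,1)-g'(i,-1)=2\rho\sigma_i$ for every variable $i$. If $P'$ and $P_0$ have the same observed law, they have the same CATE.
\end{lemma}
The proofs are in \S\ref{app:null} and \S\ref{app:rigid}.

\paragraph{A reading as anonymous ballots.}
Take $\delta=0$. A complete record names a variable $i$ but says nothing about $\sigma_i$. An incomplete record displays $\sigma_i=\zeta A$ but hides the name. The incomplete records of a clause cell thus give an anonymous tally of its three bits. The instrument forces each normalized effect to be exactly $+1$ or $-1$, which excludes fractional solutions of the tallies. The variable cells supply completeness and coverage. They reveal nothing, because the dummy votes the opposite way. A positive leak shifts the mean logged reward in context $i$ by $\rho\delta\sigma_i$, and the bridge amplifies this shift by a factor of order $1/\delta$.

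\section{Theoretical Results}\label{sec:results}
We begin with what can be achieved.
\begin{theorem}[Upper bounds]\label{thm:upper}
\emph{(a)} CAP can be implemented in polynomial time. On $\cM(N,B,L)$, both CAP and CAP$^+$ satisfy
\[
\E\,\SubOpt(\hat\pi)\le CBL\sqrt{(N+\log T)/T}.
\]
\emph{(b)} On $\cR(N,B,L)$, if $T\ge128\tau^{-2}B^2N\log(2T)$, then CAP$^+$ returns an optimal policy with probability at least $1-4/T$.
\end{theorem}
The proof is in \S\ref{app:upper}. Our main theorem says that efficient learners cannot obtain the improvement in part (b).

\begin{theorem}[Lower bound for efficient learners]\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$, and fix $\gamma\in(0,1)$ and $k\ge1$. There are infinitely many $N$ with the following property. For all positive integers $B,L,T\le N^k$ with $B\ge20$, and every learner computed by a randomized circuit of size at most $N^k$, some model in $\cR(N,B,L)$ with two actions and two logged reward values satisfies
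\begin{equation}\label{eq:main}
\E\,\SubOpt(\hat\pi)\ \ge\ 0.9\,\SubOpt(\pi_{\rm unif})\ \ge\ 10^{-7}\min\Big\{1,\;BL\sqrt{N^{1-\gamma}/T}\Big\}.
\end{equation}
\end{theorem}
The proof is in \S\ref{app:main}. Since $k$ is arbitrary, the theorem covers every randomized polynomial-time learner when $B,L,T$ are polynomial in $N$. Its assumption cannot be weakened.

\begin{proposition}[Converse]\label{prop:converse}
If $\NP\subseteq\Ppoly$, then circuits of polynomial size attain the guarantee of Theorem \ref{thm:upper}(b), and the conclusion of Theorem \ref{thm:main} fails for large $k$.
\end{proposition}
The proof is in \S\ref{app:converse}. We next drop the bridge altogether.

\begin{theorem}[Identification cannot replace the bridge]\label{thm:nobridge}
Fix $\gamma\in(0,1)$ and an integer $B\ge20$. Consider the models with actions and logged rewards in $\{\pm1\}$ that satisfy Assumption \ref{asp:cap}(i)--(iii), have $\SubOpt(\pi_{\rm unif})=1$, and share their CATE with every model that has the same observed law. Unless $\NP=\RP$, no randomized polynomial-time algorithm achieves $\E\,\SubOpt(\hat\pi)\le1-\gamma$ on all of them, even if it is given the observed law exactly.
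\end{theorem}

\begin{proposition}[Every ingredient is needed]\label{prop:minimal}
Let a model satisfy Assumption \ref{asp:cap}(i)--(ii). Suppose it is known that $\E[\epsilon\mid X,A,Z]=\E[\epsilon\mid X]$, or that $e(x,a,z)$ does not depend on a specified one of its arguments. Then $g^*$ can be computed on the support of $(X,A)$ from the observed law by solving at most two linear systems.
\end{proposition}
Both are proved in \S\ref{app:nobridge}.

\paragraph{Significance of the lower bound.}
Theorems \ref{thm:upper}(a) and \ref{thm:main} agree in $B$, $L$ and $T$, and differ by an arbitrarily small power of $N$. By Theorem \ref{thm:upper}(b), the obstacle is computational as soon as $T$ exceeds $\tilde O(B^2N)$. The gap can be any polynomial. For example, fix $B$ and take $L=N^{10}$. Then $\tilde O(N)$ records determine the optimal policy, while efficient learners need about $N^{21}$ records to reach a small constant sub-optimality. No function approximation, policy search or long horizon is involved.

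\paragraph{Implications for misspecification.}
The bound of \citet{cwwy} also has a term of order $B\varepsilon_{\cH}$, where $\varepsilon_{\cH}$ measures how well the hypothesis class solves the two bridge equations. Theorem \ref{thm:nobridge} is proved on the models $P_0$ with $\rho=1$. There the pair $(h,g)=(y,g^*)$ solves the first equation exactly. Its residual in the second is at most $4/3$ and vanishes at the dummies. Variable contexts have probability at most $2\lambda$ among complete records, so $\varepsilon_{\cH}\le\frac43\sqrt{2\lambda}\le27/B$. Hence efficient learners cannot improve the order of this term either, even when the CATE is identified.

\section{Conclusion}
The outcome bridge turns a combinatorial identification problem into a convex one. Its norm can be irrelevant to the number of samples that determine the optimal policy, and still govern the number that an efficient learner needs. Our lower bound is a worst-case statement about the instrumental variable model. We do not know whether the factor $N^{-\gamma}$ can be removed, or whether a similar gap occurs with proxy variables.

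\begin{thebibliography}{99}\small
\bibitem[Adleman(1978)]{adleman} L. Adleman. Two theorems on random polynomial time. \emph{FOCS}, 1978.
\bibitem[Blanc et al.(2025)]{bkst} G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
\bibitem[B\"ucker(2026)]{buecker} M. B\"ucker. The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.
\bibitem[Chen et al.(2023)]{cwwy} S. Chen, Y. Wang, Z. Wang and Z. Yang. A unified framework of policy learning for contextual bandit with confounding bias and missing observations. arXiv:2303.11187, 2023.
\bibitem[Decatur et al.(2000)]{dgr} S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. \emph{SIAM J. Comput.} 29, 2000.
\bibitem[Ding and Geng(2014)]{dinggeng} P. Ding and Z. Geng. Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. \emph{Stat. Med.} 33, 2014.
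\bibitem[Gr\"otschel et al.(1988)]{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Impagliazzo(1995)]{imp} R. Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
\bibitem[Jin et al.(2021)]{jin} Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.
\bibitem[Kane et al.(2022)]{kane} D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.
\bibitem[Liao et al.(2026)]{liao} J. Liao, H. Ren and Z. Yang. Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253, 2026.
\bibitem[Lipton and Young(1994)]{ly} R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.
\bibitem[Massart(1990)]{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
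\bibitem[Moss\'e et al.(2021)]{mosse} M. Moss\'e, D. Ibeling and T. Icard. Is causal reasoning harder than probabilistic reasoning? arXiv:2111.13936, 2021.
\bibitem[Rashidinejad et al.(2021)]{rashid} P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. \emph{NeurIPS}, 2021.
\bibitem[Schaefer(1978)]{schaefer} T. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.
\bibitem[Tikka et al.(2019)]{tikka} S. Tikka, A. Hyttinen and J. Karvanen. Identifying causal effects via context-specific independence relations. \emph{NeurIPS}, 2019.
\bibitem[Valiant and Vazirani(1986)]{vv} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
\bibitem[Xie et al.(2021)]{xie} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
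\bibitem[Yang et al.(2019)]{ywd} S. Yang, L. Wang and P. Ding. Causal inference with confounders missing not at random. \emph{Biometrika} 106, 2019.
\bibitem[Zuo et al.(2026)]{zuo} S. Zuo, Y. Wang and F. Yang. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.
\end{thebibliography}

\appendix
\section{Proofs for the Hard Models}
\subsection{Proof of Lemma \ref{lem:valid}}\label{app:valid}
In a clause or variable cell $z$ with sign $\zeta$, the reward is a function of $U_\zeta$ and the action is a function of $(X,U_{-\zeta})$. They are therefore independent given $X$, and
\begin{equation}\label{eq:means}
\E[A\mid i,z]=\sigma_i\zeta/3-\delta,\qquad \E[Y\mid i,a,z]=\rho(\zeta/3+\delta\sigma_i),\qquad \E[Y\mid d_\zeta,a,z]=\rho\zeta/3.
\end{equation}

\paragraph{Size.} The triple $(X,A,Y)$ takes at most $12$, $8$ and $2$ values in a clause, variable and dummy cell, respectively. The total is at most $40n+8$. Each cell has probability at least $\lambda/(8n)=25/(B^2n)$. By construction $e\ge1/2$.

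\paragraph{Completeness.} Suppose $\E[q(X,A)\mid Z]=0$. The dummy cells give $q(d_\omega,a)=0$. Write $q(i,a)=q_0+q_1a$. The two cells $\sV(i,\zeta)$ then give $q_0+q_1(\sigma_i\zeta/3-\delta)=0$ for both signs $\zeta$. Hence $q_0=q_1=0$.

\paragraph{Coverage.} Let $\pi^*$ play $\sigma_i$ in context $i$. For $i\in J$ put
\[
\beta_{i\zeta}=\tfrac12\big(1+3\zeta(1+\delta\sigma_i)\big),\qquad b(\sV(i,\zeta))=8\beta_{i\zeta}/\lambda,
\]
and let $b=0$ on the other clause and variable cells. By \eqref{eq:means}, for $i\in J$,
\[
\E[b(Z)\mathbf 1\{X=i\}]=\frac1M\sum_\zeta\beta_{i\zeta}=\frac1M,\qquad
\E[b(Z)A\mathbf 1\{X=i\}]=\frac1M\sum_\zeta\beta_{i\zeta}\Big(\frac{\sigma_i\zeta}3-\delta\Big)=\frac{\sigma_i}M.
\]
This is the required identity for $i\in J$. For $i\notin J$ both of its sides vanish. At $(d_\omega,a)$ the variable cells contribute
\[
m(\omega,a)=\frac1M\sum_{i\in J}\beta_{i\omega}\,P_\delta\big(A=a\mid X=d_\omega,Z=\sV(i,\omega)\big),\qquad |m(\omega,a)|\le2.01.
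\]
We cancel this contribution by setting $b(\sD(\omega,a))=-4m(\omega,a)/(1-\lambda)$. Since $\beta_{i+}^2+\beta_{i-}^2\le5.01$ and $\lambda\le1/2$,
\[
\E[b(Z)^2]\le\frac{16\cdot5.01}\lambda+\frac{16\cdot2.01^2}{1-\lambda}\le\frac{200}\lambda=B^2.
\]

\paragraph{Bridge.} Define
\[
h^*(y,a,z)=\begin{cases}
(y-\rho\zeta/3)(a+2\delta)/\delta,& z=\sC(c,\zeta),\\
\rho\zeta/3+(y-\rho\zeta/3)(a+2\delta-\sigma_i\zeta/3)/\delta,& z=\sV(i,\zeta),\\
y,& z\text{ a dummy cell}.
\end{cases}
\]
By \eqref{eq:means}, the factor $Y-\rho\zeta/3$ has conditional mean $\rho\delta\sigma_i$ in context $i$ and zero in context $d_\zeta$. Comparing with \eqref{eq:cate} gives $\E[h^*\mid X,A,Z]=g^*$. Finally, $|h^*|\le\rho/3+\frac{4\rho}3(\frac43+2\delta)/\delta\le2\rho/\delta$ and $|g^*|\le2\rho$. \qed

\subsection{Proof of Lemma \ref{lem:null}}\label{app:null}
In such a cell, $X$, $U_\zeta$ and $U_{-\zeta}$ are independent. The reward is $\rho U_\zeta$, and $(\check X,A)$ is generated from $(X,U_{-\zeta})$ and the erasure coin. This proves the first claim.

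An erasure is possible exactly when $U_{-\zeta}=-\zeta$, which has probability $2/3$. Given $X$, there are thus three outcomes of probability $1/3$ each: a complete record with $A=1$, a complete record with $A=-1$, and an incomplete record. In an incomplete record, $\zeta A=\sigma_i$ if $X=i$, and $\zeta A=-\sigma_i$ if $X$ is the dummy in $\sV(i,\zeta)$. So $\zeta A$ is uniform in a variable cell. In a clause cell its mean is $(\sigma_{c_1}+\sigma_{c_2}+\sigma_{c_3})/3=-1/3$. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
Dividing rewards by $\rho$, we may assume $\rho=1$. Put $\theta_i=(g'(i,1)-g'(i,-1))/2$. Fix a clause $c$, write $z_\zeta=\sC(c,\zeta)$, and let $\nu$ be the law of a uniformly chosen entry of $c$. Let $i$ be a variable of $c$, so that $\nu(i)\ge1/3$.

\paragraph{Part I: each effect is $\pm1$.}
By Lemma \ref{lem:null}, $P_0(\check X=i,A=a\mid z_\zeta)=\nu(i)/3\ge1/9$ for both $a$. Conditioning on an event of probability at least $1/9$ increases total variation distance by a factor of at most $18$. Under $P'$ we also have $R\indep Y\mid(X,A,Z)$. Hence the $P'$-law of $Y$ given $(X,A,Z)=(i,a,z_\zeta)$ is within $18\kappa$ of $\Rad(\zeta/3)$.

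Let $G_\zeta$ be the law of $V-\theta_iA$, where $A$ has its $P'$-law given $(i,z_\zeta)$ and $V\sim\Rad(\zeta/3)$ is independent of $A$. By Definition \ref{def:model}(i)--(ii), the law of $Y-\theta_iA$ given $(i,z_\zeta)$ does not depend on $\zeta$. So $G_+$ and $G_-$ are within $36\kappa$ of each other.

If $\theta_i\notin\{\pm1\}$, the sets $\{1\pm\theta_i\}$ and $\{-1\pm\theta_i\}$ are disjoint. The first then has probability $2/3$ under $G_+$ and $1/3$ under $G_-$, a contradiction. Thus $\theta_i\in\{\pm1\}$. Put $u_\zeta=P'(A=\theta_i\mid i,z_\zeta)$. Comparing the masses of $G_+$ and $G_-$ at $2$ and at $-2$ gives
\[
|1-2u_++u_-|\le108\kappa,\qquad |u_+-2u_-|\le108\kappa.
\]
Since $2(1-2u_++u_-)+(u_+-2u_-)=2-3u_+$, we obtain
\begin{equation}\label{eq:u}
|u_+-2/3|\le108\kappa.
\end{equation}

\paragraph{Part II: the law of the context is determined.}
Complete records are a subset of all records, so
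\[
P'(X=i\mid z_+)(1-u_+)\ge P'(\check X=i,A=-\theta_i\mid z_+)\ge\frac{\nu(i)}3-\kappa\ge\frac{\nu(i)}3(1-9\kappa).
\]
With \eqref{eq:u}, this gives $P'(X=i\mid z_+)\ge\nu(i)(1-9\kappa)/(1+324\kappa)\ge\nu(i)(1-333\kappa)$. The bound holds for every $i$ in $c$. Hence the $P'$-law of $X$ in $z_+$ is within $333\kappa$ of $\nu$. This also accounts for contexts that $P'$ might place in the cell and always erase.

\paragraph{Part III: the clause holds.}
By \eqref{eq:u}, $\E'[A\mid i,z_+]=\theta_i(2u_+-1)$ is within $216\kappa$ of $\theta_i/3$. Part II then gives
\[
\Big|\E'[A\mid z_+]-\frac{\theta_{c_1}+\theta_{c_2}+\theta_{c_3}}9\Big|\le216\kappa+666\kappa.
\]
The action is always recorded, and its mean in $z_+$ under $P_0$ is $-1/9$. Thus $|\E'[A\mid z_+]+1/9|\le2\kappa$, and
\[
|\theta_{c_1}+\theta_{c_2}+\theta_{c_3}+1|\le9\cdot884\,\kappa<1.
\]
The left side is an integer, so it is zero. Every variable occurs in a clause. Therefore $\theta$ is a solution of $\varphi$, and $\theta=\sigma$.

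If the observed laws coincide, we may take $\kappa=0$. Then $g'(i,a)-\sigma_ia=\E'[Y-\sigma_iA\mid i,z_+]=1/3-1/3=0$. Also $g'(d_\omega,a)=\E'[Y\mid Z=\sD(\omega,a)]=\omega/3$. So $g'=g^*$. \qed

\begin{remark}[First moments suffice]
For $\rho=1$, the optimal policy of $P_0$ remains identified if Definition \ref{def:model}(i)--(ii) is replaced by $\E'[Y-g'(X,A)\mid X,Z]=0$ and $|g'|\le1$. Indeed, let $m_\zeta=\E'[A\mid i,z_\zeta]$. Then $\theta_i(m_+-m_-)=2/3$ and $|\theta_i|\le1$, so $|m_+|+|m_-|\ge2/3$. Counting complete records with the rarer action, and using convexity,
\[
\sum_\zeta P'(X=i\mid z_\zeta)\ge\sum_\zeta\frac{2\nu(i)}{3(1-|m_\zeta|)}\ge2\nu(i).
\]
Summing over the variables of $c$ forces equality throughout. Hence $|m_\pm|=1/3$, $\theta_i=\pm1$, $m_+=\theta_i/3$, and $X$ has law $\nu$ in $z_+$. Part III applies as before.
\end{remark}

\section{Proofs of the Main Results}
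\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\paragraph{Part I: the truth is in the confidence sets.}
Definition \ref{def:model} gives $\E[Y-g^*(X,A)\mid X,Z]=0$. So at $(h^*,g^*)$, the terms of $S_z$ are centered given the cells of the records. The terms of $S_{xaz}$ are centered given the values of $(X,A,Z,R)$. In each case the terms are conditionally independent and bounded by $2L$. By Hoeffding's lemma, each $W=S_z/\sqrt{T_z}$ or $S_{xaz}/\sqrt{T_{xaz}}$ is conditionally sub-Gaussian with variance proxy $4L^2$. Hence $\E\exp(W^2/(16L^2))\le\sqrt2$.

Each sum in \eqref{eq:ci} has at most $N$ conditionally independent terms. It therefore exceeds $16L^2\ell$ with probability at most $2^{N/2}e^{-\ell}\le1/T$. Thus, with probability at least $1-2/T$,
\begin{equation}\label{eq:truth}
Q(h^*,g^*)\le32L^2\ell.
\end{equation}
Next, order the values of $O$ arbitrarily. The empirical distribution function in cell $z$ has uniform error above $r_z/2$ with probability at most $2\exp(-T_zr_z^2/2)=T^{-2}$ \citep{massart}. At most $T$ cells are occupied, so the true model fits the data with probability at least $1-1/T$. Altogether $(h^*,g^*)\in\CI^+\subseteq\CI$ with probability at least $1-3/T$.

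\paragraph{Part II: sub-optimality.}
On this event, pessimism gives, for either algorithm,
\[
\SubOpt(\hat\pi)\le\sup_{(h,g)\in\CI}\big\{v(g^*,\pi^*)-v(g,\pi^*)\big\}+1/T.
\]
By coverage and Definition \ref{def:model}(iii), the difference in braces equals $\E[b(Z)(Y-g(X,A))]=\E\psi_{h,g}$, where
\[
\psi_{h,g}=b(Z)\big(Y-h(Y,A,Z)\big)+\frac{b(Z)R}{e(X,A,Z)}\big(h(Y,A,Z)-g(X,A)\big).
\]
Let $\E_T$ and $P_T$ denote the empirical mean and law. For $(h,g)\in\CI$, the Cauchy--Schwarz inequality and $e\ge1/2$ give
\[
|\E_T\psi_{h,g}|\le\sqrt{5\,\E_T[b^2]\,Q(h,g)/T}\le8L\sqrt{5\,\E_T[b^2]\,\ell/T}.
\]
The right side has expectation at most $8BL\sqrt{5\ell/T}$. On $\cH$ we have $|\psi_{h,g}|\le11L|b(Z)|$. Summing over the at most $2N$ values $w=(x,z,a,y,r)$,
\[
\E\sup_{\cH}|(\E-\E_T)\psi_{h,g}|\le11L\sum_w|b(z)|\,\E|P(w)-P_T(w)|\le11L\sum_w|b(z)|\sqrt{\frac{P(w)}T}\le11BL\sqrt{\frac{2N}T}.
\]
The failure event contributes at most $6L/T$. Adding the terms proves the bound in (a).

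\paragraph{Part III: running time.}
The set $\CI$ is the intersection of a box of polynomial dimension with a convex quadratic constraint. Changing $(h,g)$ by $T^{-1/2}$ in supremum norm changes $\sqrt Q$ by at most $\sqrt5<8-\sqrt{32}$. So under \eqref{eq:truth}, $\CI$ contains a ball of radius $T^{-1/2}$. The ellipsoid method \citep{gls} then evaluates the concave Lipschitz function $\pi\mapsto\inf_{\CI}v(g,\pi)$, and maximizes it to accuracy $1/T$, in polynomial time. If it does not produce a policy within this time bound, we return $\pi_{\rm unif}$. This affects only the failure event.

\paragraph{Part IV: resolved models.}
In (b), each cell has expected count at least $128\tau^{-2}\log(2T)$, and in particular $|\cZ|\le T$. By the Chernoff bound, with probability at least $1-1/T$ all counts are at least half this number. Then $r_z\le\tau/4$ for every $z$. If the event of Part I also holds, every model that fits the data is within distance $\tau/2$ of the truth. It therefore has the same optimal policies, and CAP$^+$ returns one of them. \qed

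\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The data as a whole may leak a great deal about the solution, so we cannot simulate them directly. We place many systems side by side and remove the leak from only one of them.

Suppose the conclusion fails. Then for every large $N$ there are $B,L,T\le N^k$ and a circuit of size at most $N^k$ for which no model of the stated kind satisfies \eqref{eq:main}. For every large $s$, we will construct a circuit of size ${\rm poly}(s)$ that computes $\sigma_1(\varphi)$ on $\Phi_s$. By Lemma \ref{lem:np}, this implies $\NP\subseteq\Ppoly$.

\paragraph{Part I: the models.}
Put $N=\lceil(100s)^{1/\gamma}\rceil$ and $M=\lceil N^{1-\gamma}\rceil$. Take $B,L,T$ and the learner for this $N$. Let $\delta$ be the largest integer power of two with
\begin{equation}\label{eq:delta}
\delta\le\tau\min\big\{1/L,\;B\sqrt{M/T}\big\},\qquad\text{and let }\rho=L\delta/2.
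\end{equation}
These numbers have $O(k\log N)$ bits. Given $\varphi_1,\dots,\varphi_M\in\Phi_s$, let $\varphi\in\Phi_{Ms}$ be their disjoint union. We call its parts \emph{blocks}. Let $J$ consist of the first variable of each block, and form $P_\delta$.

We check that $P_\delta\in\cR(N,B,L)$. We have $40Ms+8\le0.8N+8\le N$ and $2\rho/\delta=L$, so Lemma \ref{lem:valid} applies. Suppose ${\rm dist}(P_\delta,P')\le\tau$. In a clause cell, $O$ takes at most $16$ values under $P_\delta$, so its laws under $P'$ and $P_\delta$ are within $16\tau$ in total variation. Coupling the two signs $U_\pm$ shows that its laws under $P_\delta$ and $P_0$ are within $\delta\le\tau$. Lemma \ref{lem:rigid} applies with $\kappa=17\tau$. Hence the optimal policies of $P'$ are exactly those that play $\sigma_i$ at every $i\in J$, as for $P_\delta$.

By \eqref{eq:delta}, $\rho\ge(\tau/4)\min\{1,BL\sqrt{M/T}\}$, so the second inequality in \eqref{eq:main} holds. The first must therefore fail. By \eqref{eq:cate}, for every choice of the blocks,
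\begin{equation}\label{eq:good}
\frac1M\sum_{i\in J}\E\,\hat\pi(-\sigma_i\mid i)<0.45.
\end{equation}

\paragraph{Part II: removing the leak from one block.}
Let $\mu$ be any distribution on $\Phi_s$. Draw the blocks independently from $\mu$, and independently draw $j$ uniformly from $\{1,\dots,M\}$. Run the learner on data from $P_\delta$, and draw an action from $\hat\pi$ at the first variable of block $j$. By \eqref{eq:good}, this action differs from $\sigma_1(\varphi_j)$ with probability less than $0.45$.

Now modify the experiment by setting $\delta_i=0$ for the variables of block $j$. Fix the blocks and $j$. In both experiments a record is the same randomized function of $(Z,X,U)$, and $(Z,X)$ has the same law. The conditional laws of $U$ differ only in the clause and variable cells of block $j$, whose total probability is $\lambda/M$. For $m=\pm1/3$,
\[
{\rm KL}\big(\Rad(m\pm\delta)\,\|\,\Rad(m)\big)\le\delta^2/(1-m^2)=9\delta^2/8.
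\]
So the divergence between the two laws of the dataset is at most
\[
T\cdot\frac\lambda M\cdot\frac{9\delta^2}4=\frac{450\,T\delta^2}{B^2M}\le450\tau^2.
\]
By Pinsker's inequality, the modified experiment errs with probability at most $0.46$.

\paragraph{Part III: a circuit for each distribution.}
The modified dataset can be generated as follows. Draw the $T$ cells, whose law does not depend on the blocks. Records outside the cells of block $j$ depend only on the other blocks. Generate the records inside those cells by Lemma \ref{lem:null}. This last step does not use $\sigma(\varphi_j)$. It uses $\varphi_j$ only for a complete record in a clause cell, where it draws a position in $\{1,2,3\}$ and looks up the variable in that position. The learner's remaining inputs do not depend on the blocks.

The system $\varphi_j$ has law $\mu$. It is independent of $j$, of the other blocks, and of all random choices just described. By averaging, we can fix all of these, together with the learner's coins and the threshold used to draw the action, so that the error probability over $\varphi_j\sim\mu$ stays at most $0.46$. What remains is a deterministic circuit with input $\varphi_j$. It copies at most $T$ entries of its input into a fixed dataset, runs the learner, and compares one output with a constant. Its size is at most a polynomial $S(s)$ that does not depend on $\mu$.

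\paragraph{Part IV: one circuit for all systems.}
Consider the finite zero-sum game in which one player picks a circuit of size at most $S(s)$, the other picks a system in $\Phi_s$, and the payoff is the indicator of an error. By Part III and the minimax theorem, some distribution over circuits errs with probability at most $0.46$ on every system. There are at most $s^{3s}$ systems. By Hoeffding's inequality and a union bound, the majority of $Cs\log s$ independent draws is correct on all of them with positive probability. This gives the required circuit. \qed

\subsection{Proof of Proposition \ref{prop:converse}}\label{app:converse}
Consider the following search problem. Given the data, find rational tables $f'(x,a)$, $P'(x\mid z)$, $P'(a,y\mid x,z)$ and $e'(x,a,z)$ on the given sets of values such that:
\begin{itemize}
\item[(1)] each $x$ has $P'(x\mid z)>0$ for some $z$, and the law of $Y-f'(x,A)$ under $P'(\cdot\mid x,z)$ is the same for all such $z$;
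\item[(2)] every resulting probability $P'(o\mid z)$ is within $\tau/2$ of its empirical frequency.
\end{itemize}
Both conditions can be checked in polynomial time. Tables satisfying (1) define a model, on taking $Z$ uniform and $U=\epsilon$.

By \S\ref{app:upper}, with probability at least $1-2/T$ all empirical frequencies are within $\tau/4$ of the true ones. We claim that a solution of polynomial length then exists. For each $x$, list all identities $y-f(x,a)=y'-f(x,a')$ that hold for the true $f$. They form a consistent rational linear system, which has a solution $f'(x,\cdot)$ of polynomial length. Given $X=x$, the variable $Y-f'(x,A)$ is a function of $Y-f(x,A)$. So the true conditional laws satisfy (1) with $f'$.

With $f'$ and the support of $(X,Z)$ fixed, the tables $P'(a,y\mid x,z)$ satisfying (1) form a rational polytope. Write the true table as a convex combination of polynomially many vertices and round the weights. Round $P(x\mid z)$ without changing its support, and round $e$. Polynomially many bits suffice to change each $P(o\mid z)$ by at most $\tau/4$. This proves the claim.

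If $\NP\subseteq\Ppoly$, polynomial-size circuits find a solution whenever one of this length exists. The model found is within distance $3\tau/4$ of the truth. By Definition \ref{def:resolved}, the greedy policy for $f'$ is optimal. Finally, take $B=20$, $L=N$ and $T=N^2$. For large $N$ the expected sub-optimality is at most $4/N$, while the right side of \eqref{eq:main} equals $10^{-7}$. \qed

\subsection{Proofs of Theorem \ref{thm:nobridge} and Proposition \ref{prop:minimal}}\label{app:nobridge}
\begin{proof}[Proof of Theorem \ref{thm:nobridge}]
Given $\varphi\in\Phi_s$, form $P_0$ with $\rho=1$ and $J=\{1\}$. It belongs to the stated class by Lemmas \ref{lem:valid} and \ref{lem:rigid}. By Lemma \ref{lem:null}, its observed law can be written down from $\varphi$ in polynomial time. By \eqref{eq:cate}, a policy with expected sub-optimality at most $1-\gamma$ plays $\sigma_1(\varphi)$ in context $1$ with probability at least $(1+\gamma)/2$. Lemma \ref{lem:np} then gives $\NP=\RP$.
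\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimal}]
If $\E[\epsilon\mid X,A,Z]=\E[\epsilon\mid X]$, then $g^*(X,A)=\E[Y\mid X,A,Z,R=1]$.

If $e$ does not depend on $a$, then $R\indep(A,Y)\mid(X,Z)$. So $g^*$ solves $\E[Y-g(X,A)\mid X,Z,R=1]=0$. The difference of two solutions has conditional mean zero given $(X,Z)$, hence given $Z$, and vanishes by completeness.

In the remaining cases we first find $w=1/e$. If $e$ does not depend on $x$, then $e=P(R=1\mid A,Z)$. If $e$ does not depend on $z$, then $w$ solves the linear system $\E[Rw(X,A)\mid Z]=1$. Any solution $w'$ has $\E[(ew'-1)(X,A)\mid Z]=0$, so $w'=w$ by completeness. In both cases $g^*$ solves $\E[Rw\,(Y-g(X,A))\mid Z]=0$. This system is equivalent to $\E[Y-g(X,A)\mid Z]=0$, whose solution is unique by completeness.
\end{proof}

\section{Technical Results}
The following standard consequence of the Valiant--Vazirani theorem is included for completeness.
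\begin{lemma}\label{lem:np}
If circuits of size ${\rm poly}(s)$ compute $\sigma_1(\varphi)$ on $\Phi_s$ for all large $s$, then $\NP\subseteq\Ppoly$. If a randomized polynomial-time algorithm computes it on every $\Phi_s$ with probability at least a constant greater than $1/2$, then $\NP=\RP$.
\end{lemma}
\begin{proof}
\citet{vv} give a randomized polynomial-time map on Boolean formulas that preserves unsatisfiability, and sends a satisfiable formula to a uniquely satisfiable one with inverse polynomial probability.

We convert a formula with AND and NOT gates into a system with the same number of solutions. Use $0/1$ values, so that a clause says that its three entries sum to one. The clause $o+o+\iota=1$ forces $o=0$ and $\iota=1$. The clause $x+\bar x+o=1$ defines the negation $\bar x$. With four new variables, the clauses
\[
w+p+\bar x=1,\qquad w+q+\bar y=1,\qquad p+q+r=1
\]
have exactly one solution for each $(x,y)$, and in it $w=xy$. The clause $o+o+x=1$ forces the output $x$ to be true. There are at least as many variables as clauses, so we repeat a clause to make the numbers equal. We can increase the size further by adding new variables $x'$ with clauses $o+o+x'=1$.

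By relabeling variables, a procedure for $\sigma_1$ computes every coordinate of a unique solution. In the randomized case we first amplify it by majority vote. We accept only if the computed vector is a solution. This test never accepts an unsatisfiable formula, and it accepts a satisfiable one with inverse polynomial probability. Repetition proves the second claim. For the first, repeat until the error probability is smaller than the reciprocal of the number of inputs of the given length, and then fix the coins \citep{adleman}.
\end{proof}

\end{document}
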